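# The Uniqueness Threshold of Networked Public Goods Games with Convex Costs Is a Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Contributors to a public good work less when their neighbors work more. On a network this can produce many Nash equilibria (NE), and the standard conditions that exclude them ask for weak spillovers. This paper determines how strong spillovers can be for given preferences, and shows that the same boundary governs computation.

We consider networks with nonnegative weights and fix a finite family of player types. Each type has a concave benefit and a convex cost, and satisfies smoothness, nondegeneracy and computability assumptions. We give a formula for a threshold $\lambda^*\in[1,\infty]$. Every directed network of spectral radius below $\lambda^*$ has a unique NE, which attracts best-response and gradient dynamics. Under any fixed bound $\lambda<\lambda^*$ on the spectral radius, there is a fully polynomial approximation scheme. Under any bound $\lambda>\lambda^*$, some networks have several NEs, and finding an approximate NE is PPAD-complete at constant accuracy.

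The threshold is infinite exactly when every best response has elasticity at most one. In that case, approximate NEs of undirected networks can be computed to exponential accuracy in polynomial time. In every other case this task is CLS-complete on weighted undirected networks, even with identical players. For marginal benefit $k^{-a}$ and marginal cost $x^b$ with rational $a>b>0$, the threshold is $(a+b)/(a-b)$ on directed and undirected networks alike.

## 1 Introduction

A patch to an open-source library helps every project that depends on it. It also relieves the maintainers of those projects of work they would otherwise have done. Digital public goods are thus supplied by people whose efforts crowd one another out, along a network of dependencies. To predict who contributes, or to evaluate a subsidy, one needs an equilibrium that is determined by the data and can be found.

Bramoullé and Kranton (2007) modeled this situation with identical players and linear costs. Their game usually has many equilibria, including one for every maximal independent set. Cheng, Deng and Ma (2025) argued that digital goods call for heterogeneous players, weighted directed links and convex costs. They proved that an NE exists in that model. They also gave three sufficient conditions for uniqueness, each of which places the game close to a strongly concave potential game.

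Sufficient conditions do not tell us how much convexity achieves. Which benefits and costs remove multiplicity on every network? For the others, how strong can spillovers become before uniqueness is lost? Beyond that point, can an equilibrium still be found? This paper answers these questions for nonnegative spillovers and regular preferences (Definition 2.1).

### 1.1 Results and Techniques

Let $\phi(s)$ be a player's best effort when she receives $s$ from the others. Where $s$ and $\phi(s)$ are positive, put
$$d(s)=\frac{s}{\phi(s)},\qquad \eta(s)=\frac{s|\phi'(s)|}{\phi(s)}.$$
Thus $d$ is the ratio of what she receives to what she gives, and $\eta$ is the elasticity of crowding out. For a finite family of regular types, set $\lambda^*=\infty$ if $\eta\le1$ throughout. Otherwise set
$$\lambda^*=\sup_{r\ge1}\ \inf_{\text{types},\,s}\ \frac{d(s)}{\eta(s)^r}.\tag{1}$$
The table summarizes Theorems 3.1–3.5. Here $\rho$ is the spectral radius of the spillover matrix, $\lambda$ is fixed, and $\varepsilon$ bounds each player's distance from her best response. Running times are also polynomial in the input size.

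| Weighted networks | Regime | Equilibria | Finding an $\varepsilon$-NE |
|---|---|---|---|
| directed, $\rho\le\lambda$ | $\lambda<\lambda^*<\infty$ | unique, attracting | $\mathrm{poly}(\log 1/\varepsilon)$ |
| directed, $\rho\le\lambda$ | $\lambda>\lambda^*$ | several on some networks | PPAD-complete for a constant $\varepsilon$ |
| all directed | $\lambda^*=\infty$ | unique, attracting | $\mathrm{poly}(1/\varepsilon)$ |
| all undirected | $\lambda^*=\infty$ | unique, attracting | $\mathrm{poly}(\log 1/\varepsilon)$ |
| all undirected | $\lambda^*<\infty$ | several on some networks | CLS-complete for $\varepsilon$ in binary |

Uniqueness comes from measuring effort by $x^{1/r}$. Minkowski's inequality carries distances in this scale through the network, and the best response multiplies them by at most $\sup\eta^r/d$. A separation argument shows that no better criterion in terms of $\rho$ exists. If every $r$ fails, there is a cycle of players that amplifies perturbations. Unrolling this cycle gives logic gates, and hence PPAD-hardness, within the same bound on $\rho$.

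Undirected networks are harder to handle, because every link acts in both directions and the preferences cannot be tailored to the reduction. We show that a type with $\eta>1$ somewhere either stops contributing at a finite spill-in, or can be placed in a pair that is exactly on the verge of losing uniqueness. In the first case we encode a quadratic program near the point where effort vanishes. In the second, weakly linked pairs reproduce the stationary points of a quartic polynomial that enforces box constraints by repeated squaring. In both cases every equilibrium, stable or not, solves the encoded problem.

### 1.2 Related Works

**Uniqueness in Network Games.** Bramoullé, Kranton and D'Amours (2014) and Allouch (2015) compare the slope of best responses with the lowest eigenvalue of an undirected network. Parise and Ozdaglar (2019) unify such conditions through variational inequalities, and Zenou and Zhou (2022) widen that method by sign-preserving transformations. For linear costs, Naghizadeh and Liu (2016) characterize the networks that give uniqueness for all preferences. Ghosh (2026) finds sharp bounds on individual spillovers under which continuous best-response dynamics converge. We fix the preferences and obtain the exact threshold they induce. It can be infinite when the bound given by the largest slope is a small constant.

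**Changes of Scale.** Two ends of our criterion are known arguments. The case $r=1$ is ordinary contraction. The sufficiency of $\eta\le1$ is an instance of the logarithmic-metric argument used by Sung and Leung (2005), Allen, Arkolakis and Li (2020), and Sontag (2026). Our contribution is the criterion for intermediate $r$, its optimality, and the matching hardness results. The model for this picture is the theory of spin systems. There the uniqueness threshold is also computational (Weitz 2006; Sly 2010), and changes of variable are used to reach it (Li, Lu and Yin 2013).

**Complexity of Equilibria.** Papadimitriou and Peng (2021) prove PPAD-hardness for divisible goods with the best response $(1-s)_+$ on unweighted directed graphs. Klimm and Stahlberg (2023) prove PLS-completeness for binary efforts on weighted undirected graphs. Anagnostides, Panageas and Yan (2026) prove CLS-completeness for network coordination games. Our reductions must work for every regular type on the hard side of the threshold. They start from Pure-Circuit (Deligkas et al. 2022) and from KKT points of quadratic programs (Fearnley et al. 2024).

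## 2 Models

There are $n$ players. Player $i$ chooses an effort $x_i\in X_i=[0,\bar x_i]$, and $X=\prod_iX_i$. The network is a matrix $A=(w_{ij})$ with nonnegative entries and zero diagonal, so that $I+A$ is the matrix $W$ of Cheng, Deng and Ma. It is *undirected* if $A$ is symmetric. The *spill-in* of player $i$ is $s_i=(Ax)_i$, and her utility is
$$u_i(x)=f_i(x_i+s_i)-c_i(x_i).$$
The benefit $f_i$ is nondecreasing and concave, and the cost $c_i$ is increasing and convex. Both are continuously differentiable, except that $f_i$ may be singular at $0$. Either $f_i$ is strictly concave or $c_i$ is strictly convex.

We call $(f,c,\bar x)$ a *type*. Its best response $\phi(s)$ is unique, nonincreasing and $1$-Lipschitz. The NEs are the fixed points of the order-reversing map $\mathrm{BR}(x)=(\phi_i((Ax)_i))_i$, and one exists by Brouwer's theorem.

**Definition 2.1 (Regular type).** Let $s_0=\inf\{s:\phi(s)=0\}$, which may be infinite. A type is *regular* if:

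1. $\phi(0)>0$, and $\phi$ is smooth with $\phi'<0$ on $[0,s_0]\cap\mathbb R$, using one-sided derivatives at endpoints.
2. $s\phi(s)$ is constant on no subinterval of $(0,s_0)$. If $s_0=\infty$, then $s\phi'(s)\to0$ as $s\to\infty$.
3. $\bar x$ is rational, and $\Phi(s)=\int_0^s\phi$ can be evaluated to $k$ bits in time polynomial in $k$, $\lceil s\rceil$ and the bit length of $s$.

Condition 1 allows complete free riding but excludes a binding upper limit on effort. Condition 3 is needed only for computational statements. By finite differences and bisection, it lets us compute $\phi$ to $k$ bits in polynomial time. The same holds for a finite $s_0$, and for $\psi=\phi^{-1}$ and any fixed derivative of $\phi$ or $\psi$ on compact parts of the smooth range.

Throughout, players are drawn from a fixed finite family $\mathcal T$ of regular types.

**Definition 2.2 (Threshold).** A type is *elastic* if $\eta(s)>1$ for some $s\in(0,s_0)$, and *inelastic* otherwise. For a type $\tau$ and $r\ge1$, let
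$$\Lambda_\tau(r)=\sup_{0<s<s_0}\frac{\eta(s)^r}{d(s)}=\sup_{0<s<s_0}|\phi'(s)|^r\,d(s)^{r-1},\qquad \Lambda(r)=\max_{\tau\in\mathcal T}\Lambda_\tau(r).$$
If every type is inelastic, $\lambda^*=\infty$. Otherwise $\lambda^*=\sup_{r\ge1}1/\Lambda(r)$, which is (1).

We have $\lambda^*\ge1$ because $\Lambda(1)\le1$. Also $\lambda^*\le d(s)$ whenever $\eta(s)>1$. So $\lambda^*$ is finite exactly when some type is elastic.

**Definition 2.3 (Approximate NE).** A profile $x\in X$ is an *$\varepsilon$-NE* if $\|x-\mathrm{BR}(x)\|_\infty\le\varepsilon$. A computational instance lists the players' types, rational weights in $[0,1]$, and $\varepsilon$.

**Definition 2.4 (Dynamics).** The *best-response iteration* is $x(t+1)=\mathrm{BR}(x(t))$. The *pseudo-gradient ascent dynamic* with speeds $\alpha_i>0$ is $\dot x_i=\alpha_i\,\partial u_i/\partial x_i$, where a velocity pointing out of $X_i$ is replaced by $0$.

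Our constructions use weights bounded by a constant. The next lemma brings them into $[0,1]$.

**Lemma 2.1.** Replace each player by $m$ clones, and give weight $w_{ij}/m$ to the link from each clone of $j$ to each clone of $i$. This preserves symmetry, the spectral radius and the number of NEs. Averaging over clones maps $\varepsilon$-NEs to $\varepsilon$-NEs.

*Proof.* The new matrix is $A\otimes(\mathbf 1\mathbf 1^T/m)$. All clones of a player have the same spill-in, namely her spill-in at the averaged profile. ∎

## 3 Equilibrium Solutions

### 3.1 Uniqueness of Nash Equilibrium

Write $\Lambda_i(r)$ for $\Lambda_\tau(r)$ when player $i$ has type $\tau$.

**Theorem 3.1.** Suppose that one of the following conditions holds:

1. for some $r\ge1$, all $\Lambda_i(r)$ are finite and $\rho\big(\mathrm{diag}(\Lambda_i(r))A\big)<1$;
2. every player is inelastic.

Then the NE is unique, and every trajectory of either dynamic in Definition 2.4 converges to it. In particular, this holds whenever $\rho(A)<\lambda^*$.

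*Proof.* We show that
$$\mathrm{BR}(u)\le \ell\le u\le \mathrm{BR}(\ell)\quad\Longrightarrow\quad \ell=u.\tag{2}$$
The coordinatewise minimum and maximum of two NEs satisfy the hypothesis of (2). So do the lower and upper limits of a trajectory (Appendix A.1). Hence (2) proves the theorem.

Assume condition 1, and let $D(x,y)=|x^{1/r}-y^{1/r}|^r$ for $x,y\ge0$. The reverse triangle inequality in the weighted $\ell_r$ norm gives
$$D\big((Ax)_i,(Ay)_i\big)\le\sum_jw_{ij}D(x_j,y_j).$$
The function $z\mapsto\phi(z^r)^{1/r}$ is continuous. Its derivative has absolute value $\eta(s)d(s)^{-1/r}$ at $s=z^r\in(0,s_0)$, and it is constant beyond that range. Therefore $D(\phi_i(s),\phi_i(s'))\le\Lambda_i(r)D(s,s')$, and
$$D\big(\mathrm{BR}_i(x),\mathrm{BR}_i(y)\big)\le\Lambda_i(r)\sum_jw_{ij}D(x_j,y_j).\tag{3}$$
Under the hypothesis of (2), the nonnegative vector $v_i=D(u_i,\ell_i)$ thus satisfies $v\le\mathrm{diag}(\Lambda_i(r))Av$. Iterating gives $v=0$.

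Assume condition 2. Then each $s\phi_i(s)$ is strictly increasing, so $\phi_i>0$ and $\ell>0$. Suppose $\theta=\max_iu_i/\ell_i>1$. For every $i$,
$$u_i\le\phi_i((A\ell)_i)<\theta\,\phi_i(\theta(A\ell)_i)\le\theta\,\phi_i((Au)_i)\le\theta\ell_i,$$
which contradicts the definition of $\theta$. ∎

**Theorem 3.2.** For every $\lambda>\lambda^*$, some weighted directed cycle of players from $\mathcal T$ has spectral radius below $\lambda$ and at least three NEs.

*Proof.* Let $C\subset\mathbb R^2$ be the convex hull of the points $(\log(d(s)/\lambda),\log\eta(s))$, over all types and all $s\in(0,s_0)$. We claim that $C$ meets the open quadrant $\{(p,q):p<0<q\}$.

Otherwise, separation gives $\alpha,\beta\ge0$, not both zero, with $\beta\log\eta\le\alpha\log(d/\lambda)$ everywhere. Some type is elastic, so $\alpha>0$. With $r=\beta/\alpha$ we obtain $|\phi'|^rd^{r-1}\le1/\lambda$ everywhere. As $s\to0$ we have $d\to0$ and $|\phi'|\to|\phi'(0)|>0$, which forces $r\ge1$. Hence $\lambda^*\ge\lambda$, a contradiction.

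So some convex combination with rational coefficients lies in the quadrant. Clearing denominators gives an even number $k$ of best responses $\phi_j$ and spill-ins $s_j$, with repetitions, such that
$$\prod_{j=1}^kd_j(s_j)<\lambda^k,\qquad\prod_{j=1}^k\eta_j(s_j)>1.$$
Let player $j$ receive only from player $j-1$ (modulo $k$), with weight $w_j=s_j/\phi_{j-1}(s_{j-1})$. Then $\prod_jw_j=\prod_jd_j(s_j)$, so the spectral radius is below $\lambda$.

The NEs correspond to the fixed points of
$$g(x)=\phi_k\big(w_k\,\phi_{k-1}(\cdots\phi_1(w_1x)\cdots)\big).\tag{4}$$
This map is continuous, nonnegative, bounded and nondecreasing. It fixes $x^\circ=\phi_k(s_k)>0$, and $g'(x^\circ)=\prod_j\eta_j(s_j)>1$. It therefore has nearest fixed points $L<x^\circ<H$, with $g(x)<x$ on $(L,x^\circ)$ and $g(x)>x$ on $(x^\circ,H)$. ∎

**Corollary 3.3.** The following are equivalent:

1. every type in $\mathcal T$ is inelastic;
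2. every directed network has a unique NE;
3. every undirected network of two identical players has a unique NE.

*Proof.* Theorem 3.1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is trivial. If $\eta(s)>1$, the construction above with $k=2$ and $s_1=s_2=s$ is an undirected edge of weight $d(s)$ with at least three NEs. ∎

**Remark 3.1.** Neither $\rho(A)$ nor $\Lambda_i(r)$ changes when each player's unit of effort is rescaled. These rescalings are the linear part of the game equivalence of Cheng, Deng and Ma, so they need not be searched over when applying Theorem 3.1.

### 3.2 Computation of Nash Equilibrium

**Theorem 3.4.** Fix $\mathcal T$ and $\lambda$, and consider directed networks.

1. If $\lambda<\lambda^*<\infty$, an $\varepsilon$-NE of a network with $\rho(A)\le\lambda$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$.
2. If $\lambda^*=\infty$, an $\varepsilon$-NE of any network can be found in time polynomial in the input size and $1/\varepsilon$.
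3. If $\lambda>\lambda^*$, there is a constant $\varepsilon>0$ for which finding an $\varepsilon$-NE of a network with $\rho(A)\le\lambda$ is PPAD-complete.

*Proof Sketch.* The algorithms iterate best responses, with damping in part 2. For part 3, many copies of (4) in series send values slightly below $x^\circ$ close to $L$, and values slightly above it close to $H$. This gives a threshold gate. The full proof is in Appendix A.2.

**Theorem 3.5.** Fix $\mathcal T$, and consider undirected networks with $\varepsilon$ given in binary.

1. If every type is inelastic, an $\varepsilon$-NE can be found in polynomial time.
2. Otherwise, finding an $\varepsilon$-NE is CLS-complete. Hardness holds when all players have any one elastic type and the spectral radius is bounded by a constant depending on that type.

*Proof Sketch.* Best responses decrease a potential function. For inelastic types it is convex in the logarithms of the efforts (Appendix A.3). Hardness is proved in Appendix A.4 when $s_0<\infty$, and in Appendix A.5 when $s_0=\infty$.

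**Remark 3.2.** By Corollary 3.3, multiplicity for two identical players, at any one weight, already implies that computing equilibria for their type is CLS-hard.

## 4 Case Study

### 4.1 Isoelastic Benefits and Power Costs

Let all players have $f'(k)=k^{-a}$ and $c'(x)=x^b$, with rational $a,b>0$ and $\bar x\ge1$. Write $\lambda_{\min}(A)$ for the lowest eigenvalue of an undirected network.

**Theorem 4.1.** This type is regular. If $a\le b$, then $\lambda^*=\infty$. If $a>b$, then
$$\lambda^*=\frac{a+b}{a-b},$$
and the following hold for undirected networks.

1. If $|\lambda_{\min}(A)|<\lambda^*$, the NE is unique. If $|\lambda_{\min}(A)|\le\lambda^*$, an $\varepsilon$-NE can be found in time polynomial in the input size and $\log(1/\varepsilon)$.
2. For every $\lambda>\lambda^*$, some network with $\rho(A)\le\lambda$ has several NEs, and finding an $\varepsilon$-NE of such networks is CLS-complete for $\varepsilon$ in binary.

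The proof is in Appendix A.6. Since $|\lambda_{\min}|\le\rho$, the threshold is exact for both statistics.

**Remark 4.1.** The largest slope of the best response is $a/(a+b)$. Conditions based on it stop at $(a+b)/a$, which is smaller than $\lambda^*$ by the unbounded factor $a/(a-b)$. For logarithmic benefit and quadratic cost they stop at $2$, although the NE is unique on every network.

### 4.2 Complete Free Riders

**Theorem 4.2.** If some type in $\mathcal T$ has $s_0<\infty$, then $\lambda^*=1/\max_\tau\sup_s|\phi_\tau'(s)|$.

*Proof.* For that type, $d(s)\to\infty$ as $s\uparrow s_0$, while $|\phi'|$ stays away from zero. So it is elastic, and $\Lambda(r)=\infty$ for every $r>1$. ∎

**Example 1.** The case study of Cheng, Deng and Ma uses $f(k)=ak-bk^2$, held constant after its peak, and $c(x)=c_0x^2/2$. For rational parameters this type is regular, with $\phi(s)=(a-2bs)_+/(2b+c_0)$. Hence $\lambda^*=1+c_0/(2b)$. By Appendix A.4, undirected networks are CLS-hard under every larger bound.

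**Example 2.** Mixing types can lower the threshold sharply. Quadratic players with $c_0=198b$ have threshold $100$. Players with logarithmic benefit and quadratic cost have threshold $\infty$. The family containing both has threshold $2$.

## 5 Conclusion

For regular preferences and nonnegative weights, formula (1) is the point at which directed public goods games lose both guaranteed uniqueness and tractability, assuming PPAD is intractable. On undirected networks, unit elasticity separates polynomial time from CLS-completeness. Convex costs can therefore make the game well behaved on every network, and the elasticity of crowding out tells exactly when they do.

Several questions remain. We do not treat directed networks at $\lambda=\lambda^*$, or negative spillovers. For undirected networks we determine whether the threshold is finite for every regular family, but give its finite value only for the isoelastic and quadratic types. Our hardness results also use weighted links, and the classification for unweighted graphs may differ.

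## A Omitted Proofs

### A.1 The Dynamics in Theorem 3.1

Let $\ell$ and $u$ be the coordinatewise lower and upper limits of a trajectory. We need $u\le\mathrm{BR}(\ell)$ and $\ell\ge\mathrm{BR}(u)$. For the best-response iteration, both follow because $\mathrm{BR}$ is continuous and reverses order.

For the gradient dynamic, fix $i$ and $\zeta>0$, and put $s=(A\ell)_i$ and $z=\phi_i(s)$. We claim $u_i\le z+2\zeta$, and may assume $z+2\zeta<\bar x_i$. Eventually the spill-in of $i$ is at least $s-\zeta$. From then on, whenever $x_i\ge z+2\zeta$,
$$\dot x_i/\alpha_i\le f_i'(z+s+\zeta)-c_i'(z+2\zeta)<f_i'(z+s)-c_i'(z)\le0.$$
The middle bound is a negative constant, which proves the claim.

Now put $s=(Au)_i$ and $z=\phi_i(s)$, and assume $z>2\zeta$. Eventually, whenever $x_i\le z-2\zeta$, we have $\dot x_i/\alpha_i\ge f_i'(z+s-\zeta)-c_i'(z-2\zeta)>0$. Hence $\ell_i\ge z-2\zeta$. Let $\zeta\to0$. ∎

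### A.2 Proof of Theorem 3.4

*Part 1.* Choose $r$ with $\kappa=\lambda\Lambda(r)<1$. Put $B=\Lambda(r)A$, $\kappa'=(1+\kappa)/2$ and $v=(I-B/\kappa')^{-1}\mathbf 1$. Then $v\ge\mathbf 1$ and $Bv\le\kappa'v$. Since $|\det(I-B/\kappa')|\ge(1-\kappa/\kappa')^n$, Cramer's rule gives $v_i\le2^{\mathrm{poly}(n)}$.

By (3), $\mathrm{BR}$ contracts the metric
$$\Delta(x,y)=\max_i\big(D(x_i,y_i)/v_i\big)^{1/r}$$
by the constant factor $(\kappa')^{1/r}$. On $X$ we have $2^{-\mathrm{poly}(n)}\|x-y\|_\infty\le\Delta(x,y)\le\|x-y\|_\infty^{1/r}$. So polynomially many iterations, each carried out to polynomially many bits, reach a point within $\varepsilon/(n+1)$ of the NE. This point is an $\varepsilon$-NE because $\mathrm{BR}$ is $n$-Lipschitz.

*Part 2.* Let $S=1+n\max_i\bar x_i$ and $K=\prod_i[\phi_i(S),\phi_i(0)]$. Then $\mathrm{BR}$ maps $X$ into $K$. Inelasticity gives $\phi_i(S)\ge\phi_i(1)/S$, so the box $\log K$ has diameter $O(1+\log n)$ in the sup norm.

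If $x\le\theta x'$ with $\theta\ge1$, then $\mathrm{BR}(x')\le\theta\,\mathrm{BR}(x)$, as in the proof of Theorem 3.1. Hence $T(y)=\log\mathrm{BR}(e^y)$ is nonexpansive in the sup norm. Fix $y^0\in\log K$. The map $(1-\gamma)T+\gamma y^0$ contracts by $1-\gamma$, and its fixed point satisfies $\|y-T(y)\|_\infty=O(\gamma(1+\log n))$. Take $\gamma$ to be a small multiple of $\varepsilon/(1+\log n)$ and iterate.

*Part 3.* Finding an approximate fixed point of an efficiently computable Lipschitz self-map of a box is in PPAD (Etessami and Yannakakis 2010).

For hardness we use Pure-Circuit, which is PPAD-complete (Deligkas et al. 2022, Theorem 2.1). Each node is the output of exactly one gate and must receive a value in $\{0,1,\bot\}$, subject to two rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

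Take $g,x^\circ,L,H$ from the proof of Theorem 3.2. Call $(x-L)/(H-L)$ the *level* of an effort $x$. We build an *inverter* with threshold $\theta\in\{0.3,0.5,0.7\}$ and one or two input players. Let $z$ be the sum of their levels, which is bounded.

The first player of the inverter has best response $\phi_k$ and spill-in $s_k+\gamma(z-\theta)$. Choose $\gamma>0$ so small that:

- the constant term of this spill-in is positive, so a source player with no incoming links can supply it;
- the best response lies in $(L,H)$ for all feasible inputs;
- the weight $\gamma/(H-L)$ on each input is below $\lambda/2$.

This best response exceeds $x^\circ$ by a fixed margin when $z\le\theta-0.1$. It is below $x^\circ$ by a fixed margin when $z\ge\theta+0.1$.

Follow the first player by a path of $Nk$ players that computes the iterate $g^N$. Its last player is the output. The map $g$ is monotone and preserves $[L,H]$. Its iterates tend to $L$ on $[L,x^\circ)$ and to $H$ on $(x^\circ,H]$. Take $N$ large, then take $\varepsilon$ small and round the weights to close rationals. By uniform continuity, in every $\varepsilon$-NE the output level

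- lies in $[-0.1,1.1]$;
- is at least $0.9$ if $z\le\theta-0.1$;
- is at most $0.1$ if $z\ge\theta+0.1$.

None of these choices depends on the circuit.

Read levels at most $0.1$ as $0$, levels at least $0.9$ as $1$, and all others as $\bot$. An inverter with two inputs and threshold $0.5$ is a NOR gate. For PURIFY, feed the input to two inverters with thresholds $0.3$ and $0.7$, and follow each by an inverter with threshold $0.5$. Pure inputs are copied. Every input level is at least $0.4$ or at most $0.6$, so one output is always pure.

It remains to bound the spectral radius. Deleting the source does not change it. Put $v=1$ at the first and last player of each inverter. At an intermediate player with incoming weight $w$, let $v$ be $w/\lambda$ times its value at her predecessor. Since $\prod_jw_j<\lambda^k$, we get $Av\le\lambda v$ with $v>0$. Hence $\rho(A)\le\lambda$. Lemma 2.1 completes the proof. ∎

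### A.3 Proof of Theorem 3.5: The Algorithm and Membership

Take $S$ and $K$ as in A.2. We use a potential of the kind introduced by Hopfield (1984):
$$P(x)=\tfrac12x^TAx+\sum_ih_i(x_i),\qquad h_i(x)=\max_{0\le s\le S}\big(\Phi_i(s)-sx\big).$$
It has a polynomial Lipschitz constant, and it can be evaluated by one-dimensional concave maximization. For $s,\sigma\in[0,S]$ and $x=\phi_i(\sigma)$,
$$h_i(x)+sx-\Phi_i(s)=\int_s^\sigma\big(\phi_i(t)-\phi_i(\sigma)\big)\,dt\ \ge\ \tfrac12\big(x-\phi_i(s)\big)^2,$$
because $\phi_i$ is monotone and $1$-Lipschitz. The left side vanishes at $x=\phi_i(s)$. As $A$ is symmetric, a player who moves to her best response within $K$ lowers $P$ by at least half the square of her step.

Local search by rounded best responses on a fine grid therefore places the problem in PLS. It is also in PPAD, and hence in CLS $=$ PPAD $\cap$ PLS (Fearnley et al. 2022). Moreover, every point of $K$ that minimizes $P$ to within $\varepsilon^2/2$ is an $\varepsilon$-NE.

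Suppose all types are inelastic, and put $x=e^y$. Each term $w_{ij}e^{y_i+y_j}$ is convex in $y$. The derivative of $h_i(e^{y_i})$ is $-s\phi_i(s)$ at $s=\psi_i(e^{y_i})$, and this increases with $y_i$. So $P(e^y)$ is convex on the box $\log K$. The ellipsoid method minimizes it to the required accuracy in polynomial time (Grötschel, Lovász and Schrijver 1988). ∎

### A.4 Proof of Theorem 3.5: Hardness When $s_0<\infty$

Finding a KKT point of a quadratic polynomial on a box is CLS-complete, both exactly and with an error given in binary (Fearnley et al. 2024). We normalize the box to $[-1,1]^n$ and write the gradient as $g(y)=Qy+q$. Here $Q$ is symmetric, and all entries of $Q$ and $q$ lie in $[-1,1]$.

For $0<\delta\le1/2$, call $y\in[-1-\delta,1+\delta]^n$ a *$\delta$-solution* if, for every $k$,
$$g_k(y)>\delta\ \Rightarrow\ y_k\le-1+\delta,\qquad g_k(y)<-\delta\ \Rightarrow\ y_k\ge1-\delta.$$
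Rounding the coordinates within $\delta$ of $\pm1$ to those values gives an $(n+1)\delta$-KKT point. So finding a $\delta$-solution is CLS-hard.

Let $R=1/|\phi'(s_0)|$. We prove hardness under any fixed bound $\lambda>R$ on the spectral radius. Constants in $O(\cdot)$ depend only on the type and on $\lambda$.

*Step 1: A complementarity problem.* Encoding a box variable by two nonnegative variables is a standard device; compare Ghosh and Hollender (2024). Introduce $z_k^\pm\ge0$, and put $y_k=z_k^+-z_k^-$ and $\sigma_k=z_k^++z_k^--1$. Let $\nu$ be a small constant multiple of $\delta/n$, and set
$$C=I+\nu\big(\mathbf 1\mathbf 1^T-\mathrm{diag}(Q_{kk})\big),\qquad F_k^\pm(z)=(C\sigma)_k\pm\nu g_k(y).$$
Write $F=Mz-b$. The matrix $M$ is symmetric with diagonal $1+\nu$. Its entry between $z_k^+$ and $z_k^-$ is $1+O(\nu)$, and its other entries lie in $[0,2\nu]$. Also $b_i=1+O(n\nu)$.

Suppose $z\ge0$, $\|z\|_\infty=O(1)$, and $|\min(z_i,F_i)|\le\zeta:=\nu\delta/2$ for all $i$. We claim that $y$ is a $\delta$-solution. We have $F_k^\pm=\sigma_k+O(n\nu)$, so $\sigma_k\ge-O(n\nu)$. Then one of $z_k^\pm$ exceeds $\zeta$, and the corresponding $F_k^\pm$ is at most $\zeta$. Thus $|\sigma_k|=O(n\nu)\le\delta/2$, and $|y_k|\le1+\delta$.

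If $g_k>\delta$, then $F_k^+=F_k^-+2\nu g_k>\zeta$. Hence $z_k^+\le\zeta$ and $y_k=2z_k^+-1-\sigma_k\le-1+\delta$. The case $g_k<-\delta$ is symmetric.

*Step 2: The network.* Fix a large constant $m$, and put
$$\gamma=\frac{s_0^2|\phi'(0)|}{m\,\phi(0)^2}\le\frac R2,\qquad w=\frac{R-\gamma}{1+\nu}.$$
Create one core player for each coordinate of $z$, and join distinct core players $i,j$ with weight $wM_{ij}$. Attach $m$ leaves to core player $i$, each with weight $\omega_i=(s_0-\varepsilon wb_i)/(m\phi(0))$. The spectral radius is at most $R+O(n\nu)+O(m^{-1/2})<\lambda$.

In an $\varepsilon^2$-NE, the leaves of $i$ supply $m\omega_i\phi(\omega_ix_i)+O(\varepsilon^2)$. This is at least $s_0-O(\varepsilon)-m\omega_i^2x_i$. Since $\phi(s)\le(s_0-s)_+$ and $m\omega_i^2\le1/2$, we get $x_i=O(\varepsilon)$.

Put $z=x/\varepsilon$ on the core. The leaves supply $s_0-\varepsilon wb_i-\gamma x_i+O(\varepsilon^2)$, so the spill-in of $i$ is
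$$s_0-\varepsilon\big(Rz_i-wF_i(z)\big)+O(\varepsilon^2).$$
Now $\phi(s)=(s_0-s)_+/R+O((s-s_0)^2)$. It follows that $\min(z_i,(w/R)F_i)=O(\varepsilon)$. Step 1 applies when $\varepsilon$ is a small constant multiple of $\nu\delta$. Rounding the weights to polynomially many bits adds only $O(\varepsilon^2)$ to each spill-in. Lemma 2.1 completes the proof. ∎

### A.5 Proof of Theorem 3.5: Hardness When $s_0=\infty$

Here $\psi=\phi^{-1}$ is smooth on $J=(\phi(\infty),\phi(0)]$. For an interior point $x^*$, put $R=-\psi'(x^*)$ and $\beta=\psi(x^*)-Rx^*$. Call $x^*$ *critical* if:

- **(a)** $\beta>0$, which is equivalent to $\eta(\psi(x^*))>1$;
- **(b)** $\psi''>0$ and $2\psi'\psi'''>3(\psi'')^2$ at $x^*$;
- **(c)** the only nonnegative solution of $x=\phi(\beta+Rx')$, $x'=\phi(\beta+Rx)$ is $x=x'=x^*$.

We first find a critical effort. We then remove the box constraints from the quadratic program, and finally simulate the resulting polynomial.

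**Lemma A.1.** For $\alpha>0$, let $F_\alpha(x)=\psi(x)+(x+\alpha)\psi'(x)$. Suppose the maximizers of $F_\alpha$ on $J$ are isolated, and that $x^*$ is an interior maximizer with $F_\alpha''(x^*)<0$. Then $x^*$ satisfies (b) and (c). Moreover, every regular elastic type with $s_0=\infty$ has a critical effort.

*Proof.* At $x^*$ we have $0=F_\alpha'=2\psi'+(x^*+\alpha)\psi''$. Hence $\psi''>0$, and
$$0>F_\alpha''=3\psi''+(x^*+\alpha)\psi'''=\frac{3(\psi'')^2-2\psi'\psi'''}{\psi''}.$$
This is (b).

Let $F^*=F_\alpha(x^*)=\beta-\alpha R$. The function $U(x)=(x+\alpha)(\psi(x)-F^*)$ has derivative $F_\alpha-F^*$, so it is strictly decreasing. A solution of the system in (c) satisfies $U(x)=R(x+\alpha)(x'+\alpha)=U(x')$. Thus $x=x'$. The equation $x=\phi(\beta+Rx)$ has only the root $x^*$, which proves (c).

For the last claim, write $F_\alpha(\phi(s))=s-(\phi(s)+\alpha)/|\phi'(s)|$. This is negative at $s=0$. It is negative for large $s$, since $s\phi'(s)\to0$. For all small $\alpha$ it is positive at a point where $\eta>1$. So it has a positive maximum at an interior point, and there $\beta=F^*+\alpha R>0$.

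Every zero of $F_\alpha'$ lies in the set where $\psi''\neq0$. On that set $F_\alpha'=\psi''\cdot(\alpha-\Theta)$, with $\Theta=-x-2\psi'/\psi''$. By Sard's theorem we may take $\alpha$ to be a regular value of $\Theta$. All maximizers are then nondegenerate, and hence isolated. ∎

Given $Q,q,\delta$ as in A.4, put $\nu=\delta/(n+1)$. Choose $\ell=O(\log(n/\delta))$ with $2^\ell e^{-\delta2^\ell}\le\nu\delta/8$. Take variables $y_{k,j}$ for $k\in[n]$ and $0\le j\le\ell$, and let $y^0=(y_{k,0})_k$. Put $r_{k,j}=y_{k,j}^2-y_{k,j+1}$, where $y_{k,\ell+1}=0$. Define
$$\mathcal H(y)=\nu\Big(\tfrac12(y^0)^TQy^0+q^Ty^0\Big)+\tfrac12\sum_{k,j}r_{k,j}^2.$$
Squared residuals are also used to simulate gates by Fearnley et al. (2024). Here the penalty is negligible inside the box and pushes back outside it.

**Lemma A.2.** Let $Y\ge1$, and let $\zeta>0$ be so small that $\theta=2(2Y)^\ell\zeta$ satisfies $4^\ell Y\theta\le\nu\delta/16$. If $\|y\|_\infty\le Y$ and $\|\nabla\mathcal H(y)\|_\infty\le\zeta$, then $y^0$ is a $\delta$-solution.

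*Proof.* Fix $k$ and drop it from the notation. With $g=g_k(y^0)$, the hypothesis says
$$|\nu g+2y_0r_0|\le\zeta,\qquad|r_{j-1}-2y_jr_j|\le\zeta\quad(1\le j\le\ell).\tag{5}$$
Let $\theta_\ell=0$ and $\theta_{j-1}=2Y\theta_j+\zeta$, so that all $\theta_j\le\theta$. We show by downward induction that
$$r_j\ge-\theta_j,\qquad y_j^2-1-2r_j\le\theta_j.\tag{6}$$
Both hold for $j=\ell$, where $r_\ell=y_\ell^2$. Assume them for $j$. If $y_j\ge0$, then (5) gives $r_{j-1}\ge-\theta_{j-1}$. If $y_j<0$, then $r_{j-1}=y_{j-1}^2-y_j>0$.

Next, $y_{j-1}^2-1-2r_{j-1}=y_j-1-r_{j-1}$. If $y_j\le1$, this is at most $\theta_{j-1}$. If $y_j>1$, the same bound follows from
$$r_{j-1}\ge y_j(y_j^2-1-\theta_j)-\zeta\ge y_j-1-\theta_{j-1}.$$
This proves (6).

For $j\ge1$ we have $0\le y_{j-1}^2\le y_j(1+2r_j)+\zeta$, so $y_j\ge-2\zeta$. With (6), this gives $|y_j|\le y_{j-1}^2+\theta$.

Suppose $|y_0|\le1-\delta$. By induction, $|y_j|\le1-\delta$ and $|y_j|\le(1-\delta)^{2^j}+(2^j-1)\theta$. Then (5) gives
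$$|r_0|\le2^\ell(r_\ell+\zeta)\le2^\ell\big(e^{-\delta2^\ell}+2^\ell\theta+\zeta\big)\le\nu\delta/4,$$
and therefore $|g|<\delta$. Whenever $y_0\ge0$, (5) and (6) give $\nu g\le2Y\theta+\zeta<\nu\delta$. So $g>\delta$ forces $y_0<-1+\delta$. Symmetrically, $g<-\delta$ forces $y_0>1-\delta$.

Finally, suppose $Z=\|y^0\|_\infty>1$, and take $k$ attaining it. By (5), $2Zr_0\le\nu(nZ+1)+\zeta$, so $2r_0\le\delta+\zeta$. By (6), $Z^2-1\le2\delta$. Hence $Z\le1+\delta$. ∎

Index the $V=n(\ell+1)$ variables by $v=(k,j)$, and write $v^\pm=(k,j\pm1)$. Terms with a nonexistent index are omitted. Then
$$\partial_v\mathcal H=2y_v^3-2y_vy_{v^+}-y_{v^-}^2+(My+p)_v,\tag{7}$$
where $M$ is symmetric and all entries of $M$ and $p$ lie in $[-1,1]$.

Below, $\tilde O(\cdot)$ hides a factor that is polynomial in $V$ and independent of $\varepsilon$.

**Lemma A.3.** Let $x^*$ be critical, and fix $\lambda>R$. For every rational $\varepsilon>0$ below a suitable inverse polynomial in $V$, one can construct in polynomial time an undirected network with $\rho(A)<\lambda$ and the following property. Each of its $\varepsilon^4$-NEs yields a point $y$ with $\|y\|_\infty=\tilde O(1)$ and $\|\nabla\mathcal H(y)\|_\infty=\tilde O(\varepsilon)$.

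*Proof.* Constants in plain $O(\cdot)$ depend only on the type and $x^*$. In particular, they do not depend on the large constant $m$ chosen below.

*Step 1: Tuning one pair.* Most of the constant spill-in $\beta$ will come from $m$ leaves of weight $\omega\in[0,2\beta/(m\phi(0))]$. Leaves react to their neighbor, and we account for this exactly. Fix a rational $\hat x$ within $1/m$ of $x^*$, and put
$$\tilde\psi(x)=\psi(x)-m\omega\,\phi(\omega x),\qquad w=-\tilde\psi'(\hat x),\qquad\xi=\tilde\psi(\hat x)-w\hat x.$$
Uniformly in $\omega$, we have $m\omega\phi(\omega x)=m\omega\phi(0)+O(1/m)$, and its first four derivatives in $x$ are $O(1/m)$. Thus
$$w=R+O(1/m),\qquad\xi=\beta-m\omega\phi(0)+O(1/m).\tag{8}$$
Expand
$$G(u):=\tilde\psi(\hat x+u)-\tilde\psi(\hat x)+wu=G_2u^2+G_3u^3+O(u^4),$$
and set
$$\kappa=G_2/w,\qquad\gamma=-G_3-G_2^2/w,\qquad\chi=-\gamma/\kappa.$$
As $m\to\infty$, $\kappa$ tends to $\psi''/(2R)$ and $\gamma$ tends to $(2\psi'\psi'''-3(\psi'')^2)/(12R)$, both evaluated at $x^*$. These limits are positive by (b). So some constant $\Gamma$ bounds $|\chi|+\gamma$ for all large $m$ and all $\omega$.

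By (8), $\xi$ is close to $\beta$ and to $-\beta$ at the two ends of the range of $\omega$. Bisection therefore finds $\omega$ with $\xi\in[\xi_0,2\xi_0]$, where $\xi_0=2\hat xV\Gamma\varepsilon$. Fix this $\omega$.

*Step 2: The network.* For each variable $v$, create two core players $(v,e)$ with $e=\pm1$. Give each of them $m$ leaves of weight $\omega$. For $l\ne v$, join $(v,e)$ and $(l,e')$ with weight
$$w_{ve,le'}=\tfrac12\Big(\Gamma\varepsilon+\varepsilon\chi\big(e\,\mathbf 1[l=v^-]+e'\,\mathbf 1[l=v^+]\big)+\tfrac\gamma2\varepsilon^2M_{vl}\,ee'\Big).$$
These weights are symmetric and nonnegative. Put
$$B_{ve}=\xi-\hat x\sum_{l\ne v,\,e'}w_{ve,le'}\in[\xi_0/2,\,2\xi_0].$$
Let $\iota_v=1$ if $v^-$ exists, and $\iota_v=0$ otherwise. Join $(v,+)$ and $(v,-)$ with weight $w+\Delta_v$, where
$$\Delta_v=\frac{\phi'(0)}{2\phi(0)^2}\big(B_{v+}^2+B_{v-}^2\big)-\varepsilon^2\Big(\frac\gamma2M_{vv}+\frac{\chi^2}{2w}\iota_v\Big)=\tilde O(\varepsilon^2).$$
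Finally, attach one more leaf to $(v,e)$. Its weight $\omega_{ve}$ is the small positive root of
$$\omega_{ve}\,\phi(\omega_{ve}\hat x)=B_{ve}-\Delta_v\hat x+\tfrac\gamma2\,e\,\varepsilon^3p_v.$$
Thus $\omega_{ve}=B_{ve}/\phi(0)+\tilde O(\varepsilon^2)$.

Round all weights to nonnegative rationals within $\varepsilon^4$. The spectral radius is at most $w+\sqrt m\,\omega+\tilde O(\varepsilon)$. This is below $\lambda$ for large $m$ and small $\varepsilon$.

*Step 3: The equilibrium equations.* Take an $\varepsilon^4$-NE. Write the core efforts as $x_{ve}=\hat x+u_{ve}$ with $u_{ve}=\sigma_v+et_v$, and put
$$N=\max_v\max\big(|t_v|,|\sigma_v|^{1/2}\big).$$
Substitute the best responses of the leaves. The spill-in of $(v,e)$ is then $m\omega\phi(\omega x_{ve})+wx_{v,-e}+\xi+E_{ve}$, where
$$E_{ve}=\tfrac\gamma2e\varepsilon^3p_v+\Delta_vu_{v,-e}+\omega_{ve}\big(\phi(\omega_{ve}x_{ve})-\phi(\omega_{ve}\hat x)\big)+\sum_{l\ne v,\,e'}w_{ve,le'}u_{le'}+\tilde O(\varepsilon^4).$$
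By (8), this spill-in equals $\beta+Rx_{v,-e}+O(1/m)+\tilde O(\varepsilon)$. Property (c) and compactness give the following: for any constant $N_0>0$, we have $N\le N_0$ once $m$ is large and $\varepsilon$ is small.

For small $N_0$, we may apply $\psi$ to the equilibrium condition of $(v,e)$. Absorbing the resulting error into $E_{ve}$ gives $G(u_{ve})=2w\sigma_v+E_{ve}$. Write $E_{ve}=\mu_v+eh_v$. The parts that are even and odd in $e$ read
$$G_2t_v^2-2w\sigma_v=\mu_v+O(N^4),\qquad2G_2\sigma_vt_v+G_3t_v^3=h_v+O(N^4).\tag{9}$$

In the formula for $E_{ve}$, pair $l$ contributes
$$\Gamma\varepsilon\sigma_l+\varepsilon\chi e\sigma_l\mathbf 1[l=v^-]+\varepsilon\chi t_l\mathbf 1[l=v^+]+\tfrac\gamma2\varepsilon^2M_{vl}\,et_l.$$
The extra leaf contributes $\phi'(0)B_{ve}^2u_{ve}/\phi(0)^2+\tilde O(\varepsilon^3N)$. With the definition of $\Delta_v$, we obtain
$$\begin{aligned}\mu_v&=\varepsilon\chi t_{v^+}+\tilde O(\varepsilon N^2+\varepsilon^2N+\varepsilon^4),\\ h_v&=\varepsilon\chi\sigma_{v^-}+\tfrac\gamma2\varepsilon^2(Mt)_v+\tfrac{\chi^2}{2w}\varepsilon^2\iota_vt_v+\tfrac\gamma2\varepsilon^3p_v+\tilde O(\varepsilon^2N^2+\varepsilon^3N+\varepsilon^4).\end{aligned}\tag{10}$$

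*Step 4: Every approximate equilibrium has $N=\tilde O(\varepsilon)$.* We may assume $N\ge\varepsilon$. By (10), $|\mu_v|\le\pi N^2$ and $|h_v|\le\pi N^3$ for some $\pi=\tilde O(\varepsilon/N)$. Put $\pi'=\pi+N_0$.

The first equation in (9) gives $\sigma_v=\kappa t_v^2/2+O(\pi'N^2)$. The second then gives $\gamma t_v^3=O(\pi'N^3)$. If $\pi'$ were below a certain positive constant, we would have $|t_v|<N$ and $|\sigma_v|<N^2$ for all $v$, contrary to the definition of $N$. That constant does not depend on $m$. Choose $N_0$ below half of it, and then choose $m$. Now $\pi$ is bounded below by a constant, which means $N=\tilde O(\varepsilon)$.

*Step 5: Decoding.* Equations (9) and (10) now give
$$\sigma_v=\tfrac\kappa2t_v^2-\tfrac{\varepsilon\chi}{2w}t_{v^+}+\tilde O(\varepsilon^3).$$
Substitute this for $\sigma_v$ and $\sigma_{v^-}$ in the second equation of (9). The terms in $\chi^2/(2w)$ cancel. Since $\kappa\chi=-\gamma$, what remains is
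$$-\gamma t_v^3+\gamma\varepsilon t_vt_{v^+}=-\tfrac\gamma2\varepsilon t_{v^-}^2+\tfrac\gamma2\varepsilon^2(Mt)_v+\tfrac\gamma2\varepsilon^3p_v+\tilde O(\varepsilon^4).$$
Put $y=t/\varepsilon$, so that $\|y\|_\infty=\tilde O(1)$. By (7), the last equation says $\partial_v\mathcal H(y)=\tilde O(\varepsilon)$. ∎

To finish the proof of Theorem 3.5, take a critical effort from Lemma A.1. Let $Y=\mathrm{poly}(V)$ be the bound on $\|y\|_\infty$ in Lemma A.3, which does not depend on $\varepsilon$. Lemma A.2 allows a value $\zeta$ of polynomial bit length. Choose $\varepsilon=\zeta/\mathrm{poly}(V)$, small enough for Lemma A.3 to give $\|\nabla\mathcal H(y)\|_\infty\le\zeta$. Every $\varepsilon^4$-NE then yields a $\delta$-solution. With Lemma 2.1, this proves CLS-hardness under any bound $\lambda>R$ on the spectral radius. ∎

### A.6 Proof of Theorem 4.1

Put $p=b/a$. The first-order condition gives $\psi(x)=x^{-p}-x$ on $(0,1]$. Hence $d=x^{-p-1}-1$ takes every positive value, and
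$$\frac1{|\phi'|}=1+p+pd,\qquad\eta=\frac d{1+p+pd}.$$
The elasticity is strictly increasing, $s|\phi'|=\eta\phi\to0$, and $\Phi(s)=s\phi(s)+\int_{\phi(s)}^1\psi$ is efficiently computable. So the type is regular. It is inelastic exactly when $p\ge1$.

Let $p<1$ and $\lambda_0=(1+p)/(1-p)$. At $d=\lambda_0$ we have $\eta=1$, so $\lambda^*\le\lambda_0$. By the weighted AM–GM inequality,
$$1+p+pd=(1-p)\lambda_0+pd\ge\lambda_0^{1-p}d^{\,p}.$$
With $r=1/(1-p)$, this gives $d/\eta^r\ge\lambda_0$. Thus $\lambda^*=\lambda_0=(a+b)/(a-b)$.

*Part 1.* Up to a constant, the potential of A.3 is
$$P(x)=\tfrac12x^T(I+A)x-\sum_i\frac{x_i^{1-p}}{1-p}.$$
Every NE is a stationary point of this function on the positive orthant. Along a line in the coordinates $z_i=x_i^{1-p}$, the last sum is affine and $\ddot x_i=p\dot x_i^2/x_i$. Therefore
$$\ddot P=(1+p)\|\dot x\|^2+(1-p)\,\dot x^TA\dot x+\frac p2\sum_{i,j}w_{ij}x_ix_j\Big(\frac{\dot x_i}{x_i}+\frac{\dot x_j}{x_j}\Big)^2.$$
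So $P$ is convex in $z$ when $|\lambda_{\min}(A)|\le\lambda_0$, and strictly convex when the inequality is strict. Strict convexity gives uniqueness. Convexity lets the algorithm of A.3 run in the coordinates $z$.

*Part 2.* An edge of any weight $d>\lambda_0$ has at least three NEs, by the proof of Corollary 3.3. For hardness, compute
$$x^{p+2}F_\alpha'(x)=\alpha p(p+1)-p(1-p)x-2x^{p+2}.$$
The right side has negative derivative in $x$. So every $x^*\in(0,1)$ is the unique maximizer of $F_\alpha$ for a suitable $\alpha>0$, and it is nondegenerate. By Lemma A.1, $x^*$ is critical whenever its ratio $d$ exceeds $\lambda_0$. As $d\downarrow\lambda_0$, we have $R=1+p+pd\downarrow\lambda_0$. Appendix A.5 therefore gives CLS-hardness under every bound $\lambda>\lambda_0$, and membership was shown in A.3. ∎
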